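# How Much Memory Does Risk-Averse Diffusion Alignment Need? Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse alignment of a diffusion model calibrates a Conditional Value-at-Risk (CVaR) threshold once and reuses it for every output. We ask whether more sampling per request can replace this shared state, and show that it cannot. For any Lipschitz risk functional with Kullback–Leibler regularization, the minimax regret of stateless black-box samplers equals the nonconvexity gap of the objective, even with unlimited queries. For mean-CVaR with costs in $[0,\Delta]$, this gap is an explicit constant $R(\Delta)>0$. We then determine the exact value of memory. With $m$ calibrated states shared by $P$ prompts, the minimax regret is $R(\Delta/\lceil m/P\rceil)$. For one prompt and a data-independent seed with $m$ values, it is $R(\Delta)/m$. Thus $\log_2P+\frac12\log_2(1/\varepsilon)+O(1)$ calibrated bits are necessary and sufficient for regret $\varepsilon$. For spectral risk measures, we identify the critical temperature above which no memory is needed. A jump in the spectrum forces $\Theta(\varepsilon^{-1/2})$ states, while an analytic spectrum needs only a bounded number.

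## 1 Introduction

Inference-time methods such as SVDD [5] and sequential Monte Carlo [6] steer a frozen diffusion model toward low-cost outputs. When the objective is the expected cost plus a Kullback–Leibler (KL) penalty, requests can be served independently. For bounded costs, rejection sampling returns an exactly optimal output and stores nothing between requests.

Liang and Yu [1] replace the expected cost by a combination of the mean and CVaR. They reduce this problem to a possibly nonconvex search for a scalar threshold, which they estimate once and use for all later outputs. This reuse looks like a mere saving of computation, since each request could estimate its own threshold from a large fresh sample. However, CVaR is concave in the output law. If different requests settle on different near-optimal thresholds, the resulting stream of outputs can be far from optimal. One might hope to avoid this through more samples or better tie-breaking. We therefore ask:

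> *Can risk-averse alignment be done with **no state shared between requests**, and if not, **how much** must be stored?*

### 1.1 Our Contributions

**Exact regret without memory.** For every Lipschitz risk functional, the minimax regret of stateless samplers equals a nonconvexity gap (Theorem 1). We evaluate it for all spectral risk measures with bounded spectrum (Proposition 1). For mean-CVaR it is positive at every temperature.

**A conservation law for regret.** Any $m$ stateless samplers must share a fixed total amount of mean-CVaR regret, measured on the scale $R^{-1}$. An adversary can divide this total among them in any proportions using a single model. A simple family of samplers exceeds the total by arbitrarily little (Theorem 2).

**Exact memory–regret trade-offs.** We obtain the minimax regret for every number of states and prompts, and for data-independent seeds (Theorem 3). The required number of bits grows only logarithmically in the number of prompts.

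**Dependence on the risk spectrum.** Every bounded spectrum can be handled with $O(\varepsilon^{-1/2})$ states. This is tight when the spectrum has a jump, whereas boundedly many states suffice when it is analytic (Theorem 4).

### 1.2 Related Work

**Risk-averse and distributional alignment.** The threshold reduction is due to Wang et al. [2] for fine-tuning and to Liang and Yu [1] at inference time. The latter prove nonconvexity and give guarantees relative to a convexified target. Bobrin et al. [3] solve the empirical threshold problem globally by scanning the observed rewards. All three calibrate once and freeze the result. Howard and Nüsken [4] treat distributional rewards with interacting particles, and Madhow et al. [7] analyze risk-neutral alignment under sample access. To our knowledge, the necessity of shared calibration has not been studied.

**Replicability.** The closest techniques come from list replicability. Dixon et al. [8] show that estimating $d$ coin biases requires a list of $d+1$ canonical answers, and Chase et al. [9] construct hard distributions by a fixed-point theorem. See [10, 11] for recent tight bounds. Our use of fixed points follows this line, and our counting over prompts follows the shifted-rounding argument in [8]. In those works, agreement between runs is part of the task. Here only a small objective value is required, and we compute exactly how much of it each additional state buys.

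**Other ingredients.** Continuity of sampling procedures is the classical obstruction for Bernoulli factories [12]. The nonconvexity gap goes back to Aubin and Ekeland [13], and pricing a signal by mutual information is standard in rational inattention [14]. Our ordering of perturbed optimizers is an approximate form of Topkis's argument [15].

## 2 Background

### 2.1 Diffusion Models and Risk-Averse Alignment

A *model* $\mu$ starts from $x_T\sim\mathcal N(0,I_d)$ and applies the kernels $\mu_t(\cdot\mid x)=\mathcal N(f_t(x),\sigma_t^2I_d)$ for $t=T,\dots,1$. The values $d$, $T$ and $\sigma_t>0$ are fixed, and the measurable maps $f_t$ are unknown. Let $q$ be the law of $x_0$, and let $c:\mathbb R^d\to[0,\Delta]$ be a known cost.

Let $\rho$ be a functional of laws on $[0,\Delta]$ that is $K$-Lipschitz in the Wasserstein distance $W_1$. For a temperature $\alpha>0$ and an output law $\pi$, define
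$$J_q(\pi)=\rho(c_\#\pi)+\alpha\,\mathrm{KL}(\pi\|q),\qquad \mathrm{Reg}_q(\pi)=J_q(\pi)-\inf J_q .$$
The trajectory-level penalty of [1] is at least this terminal penalty, has the same optimal value, and agrees with it for our algorithm. Our results therefore hold for both.

### 2.2 Spectral Risk Measures

Write $S_\nu(v)=\nu((v,\Delta])$. A *spectral* risk measure [17] has the form
$$\rho(\nu)=\int_0^\Delta g(S_\nu(v))\,dv ,$$
where $g$ is concave and nondecreasing, $g(0)=0$ and $g(1)=1$. Its spectrum is $g'$, and we assume $K=g'(0+)<\infty$. Let $\gamma=-g''$, a measure on $(0,1)$ with total mass $L=g'(0+)-g'(1-)$.

The *mean-CVaR* functional $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\beta$, with $\lambda\in(0,1]$ and $\beta\in(0,1)$, corresponds to
$$g(s)=(1-\lambda)s+\frac{\lambda}{1-\beta}\min(s,1-\beta).$$

### 2.3 Samplers with Shared State

A *stateless sampler* is a randomized algorithm that may repeatedly choose $(t,x)$ and receive a fresh draw from $\mu_t(\cdot\mid x)$. It knows $c$, and it must halt almost surely on every model and return a point. Its number of queries is otherwise unrestricted. Repeated calls give i.i.d. outputs, and its regret is that of their common law.

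Now suppose that there are $P$ prompts, each with its own model. An *$m$-state scheme* has a calibrator, which queries the models once and stores a state $j\in\{1,\dots,m\}$. Each request for prompt $k$ is then served by a stateless sampler $A_{j,k}$, which may query all the models. The long-run output law is the law given $j$, so we define
$$\mathcal R_{m,P}=\sup_c\ \inf_{\text{schemes}}\ \sup_{\text{models}}\ \mathbb E_j\max_{k\le P}\mathrm{Reg}_{q^k}(A_{j,k}),\qquad \mathcal R_m=\mathcal R_{m,1}.$$
We write $\mathcal R^{\rm seed}_m$ for the one-prompt version in which the law of $j$ cannot depend on the model.

This access model excludes reading exact scores or replaying the model's noise. Either would let every request recompute one common calibration.

## 3 Stateless Alignment

All our upper bounds use the following resampling procedure. The state $j$ only changes a small linear perturbation of the objective.

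> **Algorithm 1: Perturbed empirical resampling**
>
> **Input:** state $j\le m$, grid size $n$, batch size $N\ge n$, perturbation $\tau\in[0,1/m]$.
>
> 1. Generate $N$ independent trajectories. Round their costs down to the grid $v_i=i\Delta/n$, and let $\hat p$ be the histogram.
> 2. With a fixed tie-breaking rule, choose a minimizer $\hat\nu_j$ of $\rho(\nu)+\alpha\,\mathrm{KL}(\nu\|\hat p)-j\tau\,\mathrm{mean}(\nu)$.
> 3. Draw a bin from $\hat\nu_j$.
>
> **Output:** the endpoint of a uniformly chosen trajectory in that bin.

For mean-CVaR, step 2 is a scan over $n+1$ thresholds, as in [1, 3]. Constants in $O(\cdot)$ below depend on $\rho,\alpha,\Delta$ and may be exponential in $\Delta/\alpha$.

**Theorem 1 (Stateless minimax regret).** *For every Lipschitz $\rho$,*
$$\mathcal R_1=\Gamma:=\sup_{(Z,C)}\Big\{\rho(\mathrm{law}(C))-\mathbb E\,\rho(\mathrm{law}(C\mid Z))-\alpha I(Z;C)\Big\},$$
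*where the supremum is over finitely valued pairs with $C\in[0,\Delta]$. Algorithm 1 with $\tau=0$ and $N=O(\varepsilon^{-3})$ has regret at most $\Gamma+\varepsilon$.*

Appendix B gives the proof. The constant $\Gamma$ is the largest reduction in risk that a signal can provide, net of its information cost. For the lower bound, we show that a sampler with bounded regret can be forced to produce any prescribed finitely supported cost law.

Let $H(s)$ and $\mathrm{kl}$ denote binary entropy and binary relative entropy. Define $R(0)=0$ and
$$R(\ell)=\alpha\,\mathrm{kl}\left(1-\beta\ \Big\|\ \frac{e^{\lambda\ell/\alpha}-1}{e^{\lambda\ell/(\alpha(1-\beta))}-1}\right).$$
By Lemma 3, $R$ is strictly increasing and convex, and $R(\ell)\sim\frac{\lambda^2\beta}{8\alpha(1-\beta)}\ell^2$ as $\ell\to0$.

**Proposition 1 (Critical temperature).** *For spectral $\rho$, let $\varphi=\Delta g-\alpha H$, with convex envelope $\varphi^{**}$ on $[0,1]$. Then $\Gamma=\max(\varphi-\varphi^{**})$. For $g\in C^2$, we have $\Gamma=0$ exactly when*
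$$\alpha\ge\Delta\max_s s(1-s)|g''(s)| .$$
*For mean-CVaR, $\Gamma=R(\Delta)>0$.*

Appendix C gives the proof. For mean-CVaR, Lemma 3 also gives $R(\Delta)\ge\lambda\beta\Delta-\alpha\log2$. The risk-neutral optimum has regret at most $\lambda\beta\Delta$, because $0\le g(s)-s\le\lambda\beta$. In the worst case, no stateless sampler improves on ignoring risk by more than $\alpha\log 2$.

**Example.** Take $\lambda=\alpha=\Delta=1$ and $\beta=0.8$, with costs in $\{0,1\}$. When the model's probability of cost $1$ is about $0.636$, there are two optimal laws, both of value $1$. One leaves the model unchanged, and the other lowers this probability to about $0.012$. As the model varies, a stateless sampler that follows both regimes must pass through probability $0.2$. Its regret there is at least $R(1)\approx0.399$.

## 4 Alignment with Shared State

### 4.1 A Conservation Law

**Theorem 2 (Conservation of regret).** *Let $\rho$ be mean-CVaR.*

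*(a) Let $\ell_1,\dots,\ell_m\ge0$ satisfy $\sum_j\ell_j<\Delta$. There is a cost such that, for any stateless samplers $A_1,\dots,A_m$, some model has $\mathrm{Reg}(A_j)\ge R(\ell_j)$ for all $j$ simultaneously.*

*(b) For $\varepsilon\in(0,\Delta]$, there are parameters with $N=O(m^4\varepsilon^{-7})$ for which the $m$ samplers of Algorithm 1 have the following property. For every cost and model, there are $\ell_j\ge0$ with $\sum_j\ell_j=\Delta$ and $\mathrm{Reg}(A_j)\le R(\ell_j)+\varepsilon$ for all $j$.*

Appendix D gives the proof. In part (a), a fixed point produces a model whose threshold objective is high at the output quantile of every sampler. A barrier of height $R(\ell)$ has width $\ell$, so the barriers leave some threshold uncovered. In part (b), the perturbations order the samplers, which therefore fluctuate over nearly disjoint ranges of thresholds.

### 4.2 Exact Memory–Regret Trade-offs

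**Theorem 3 (Value of memory).** *For mean-CVaR and all $m,P\ge1$,*
$$\mathcal R_{m,P}=R\Big(\frac{\Delta}{\lceil m/P\rceil}\Big),\qquad \mathcal R_m^{\rm seed}=\frac{R(\Delta)}m .$$
*The first lower bound holds even if the calibrator knows the models exactly.*

Appendix E gives the proof. As $\varepsilon\to0$, the number of states needed for regret $\varepsilon$ is
$$(1+o(1))\,P\lambda\Delta\sqrt{\frac{\beta}{8\alpha(1-\beta)\varepsilon}} .$$
Thus one short index can replace a table of $P$ thresholds, although $m\le P$ states give no worst-case benefit. For one prompt, a data-independent seed needs asymptotically twice as many bits as a calibrated state.

**Remark 1 (Convexification).** The lower bounds use only that the output cost law is continuous along the models of Lemma 2. The regularized target of [1] has this property when its center is fixed and its threshold is always unique. Its worst-case regret for the original objective is then at least $R(\Delta)$.

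**Remark 2 (Rewritable memory).** For one prompt, the bound $R(\Delta/m)$ persists if each request may overwrite the state. The states then form a Markov chain. Finite query transcripts have equivalent laws under all models, so the chain's recurrent classes do not depend on the model. There are at most $m$ classes, and each has a stationary output cost law that is continuous by the coupling in Lemma 2. The long-run law is one of these, so the proof of Theorem 2(a) applies.

### 4.3 General Risk Spectra

For $b\in(0,1)$, define $r_b(0)=0$ and
$$r_b(x)=\alpha\,\mathrm{kl}\Big(b\ \Big\|\ \frac{e^{bx/\alpha}-1}{e^{x/\alpha}-1}\Big),\qquad\text{so that}\quad R(\ell)=r_{1-\beta}\Big(\frac{\lambda\ell}{1-\beta}\Big).$$

**Theorem 4 (Jumps and analytic spectra).** *Let $\rho$ be spectral.*

*(a) For every $m$, $\mathcal R_m\le L^2\Delta^2/(32\alpha m^2)$.*

*(b) If $g'$ has a jump of size $L_0>0$ at $b\in(0,1)$, then $\mathcal R_m\ge r_b(L_0\Delta/m)$. Hence $\mathcal R_m=\Theta(m^{-2})$.*

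*(c) If $g$ is analytic on a neighborhood of $[0,1]$, then $\mathcal R_m=0$ for some finite $m$ depending only on $g$ and $\Delta/\alpha$.*

Appendix F gives the proof. For example, the expected maximum of two independent costs has $g(s)=2s-s^2$. It needs no memory when $\alpha\ge\Delta/2$. At lower temperatures it needs memory, but the amount stays bounded as $\varepsilon\to0$.

## 5 Conclusions

Under sample access, shared calibration is a resource that per-request computation cannot replace, and for mean-CVaR we have determined its exact worst-case value. The hard models depend on the sampler, and we make no claim about how often they occur in practice. We have not optimized the batch sizes. The memory required by continuous, nonanalytic spectra below the critical temperature remains open.

# Appendix

## A Notation and Auxiliary Lemmas

Given levels $v_0<\dots<v_n$ in $[0,\Delta]$, let $\Sigma$ be the simplex of laws on them. Write $H(\nu)$ for Shannon entropy, and put
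$$F_p(\nu)=\rho(\nu)+\alpha\,\mathrm{KL}(\nu\|p),\qquad F_p^*=\min_\Sigma F_p,\qquad \Phi=\rho-\alpha H .$$
For a finitely valued random element $\hat\nu$ of $\Sigma$, let
$$\mathrm{Gap}(\hat\nu)=\Phi(\mathbb E\hat\nu)-\mathbb E\Phi(\hat\nu).$$
With $\hat\nu=\mathrm{law}(C\mid Z)$, this is the expression in the definition of $\Gamma$. In particular, $\mathrm{Gap}(\hat\nu)\le\Gamma\le K\Delta$. Since $F_p-\Phi$ is linear on $\{\nu\ll p\}$,
$$F_p(\mathbb E\hat\nu)=\mathbb EF_p(\hat\nu)+\mathrm{Gap}(\hat\nu)\qquad\text{if }\hat\nu\ll p\text{ a.s.}\tag{1}$$

We use Kakutani's theorem [18]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has closed graph and nonempty convex values. The next three lemmas are proved in Appendix G.

**Lemma 1 (Stability).** *Let $W=e^{K\Delta/\alpha}$ and $C_K=(2K\Delta+\alpha)W$.*

1. *Every minimizer of $F_p$ has the form $\nu_i=w_ip_i$, with $w_i\in[1/W,W]$ and $\max w/\min w\le W$.*
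2. *$|F_p^*-F_{p'}^*|\le C_K\|p-p'\|_1$.*
3. *If $\hat p$ is the histogram of $N\ge n$ draws from $p$ and $\hat\nu$ minimizes $F_{\hat p}$, then $\mathbb EF_p(\hat\nu)-F_p^*\le3C_K\sqrt{n/N}$.*

**Lemma 2 (A continuous family of models).** *For any levels and any $\theta>0$, there are a cost with values in $\{v_i\}$ and models $(\mu^p)_{p\in\Sigma}$ with the following properties.*

1. *The cost law $\tilde p$ of $\mu^p$ has full support, and $\|\tilde p-p\|_1\le\theta$.*
2. *For any stateless sampler querying $\mu^{p^1},\dots,\mu^{p^P}$, the output cost law is continuous in $(p^1,\dots,p^P)$.*
3. *An output law with cost law $y$ has regret at least $F_{\tilde p}(y)-F^*_{\tilde p}$ for $\mu^p$.*

**Lemma 3 (Two-point calculus).** *Fix $b\in(0,1)$ and $x\ge0$, and let $\Lambda(y)=\alpha\log(1-b+be^{y/\alpha})-by$.*

1. *For $\varphi(s)=x\min(s,b)-\alpha H(s)$, we have $\max(\varphi-\varphi^{**})=r_b(x)$.*
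2. *The set $\{\Lambda<r_b(x)\}$ is an open interval of length $x$.*
3. *The function $r_b$ is continuous, strictly increasing and convex. It satisfies $b(1-b)x-\alpha\log2\le r_b(x)\le x^2/(32\alpha)$, and $r_b(x)\sim b(1-b)x^2/(8\alpha)$ as $x\to0$.*

## B Proof of Theorem 1

**Upper bound.** We analyze Algorithm 1 for general $m$ and $\tau$, for later use. Let $p$ be the law of the rounded cost under $q$, and put
$$F_p^j=F_p-j\tau\,\mathrm{mean},\qquad \zeta=3C_{K+1}\sqrt{n/N}.$$
The perturbed risk is $(K+1)$-Lipschitz, so Lemma 1 gives
$$\mathbb EF^j_p(\hat\nu_j)-\min F_p^j\le\zeta,\qquad \mathbb EF_p(\hat\nu_j)-F_p^*\le\zeta+m\tau\Delta.\tag{2}$$

The selection depends only on bin labels. The output law is therefore $\sum_i(\mathbb E\hat\nu_j)_i\,q(\cdot\mid\text{bin }i)$, whose divergence from $q$ is $\mathrm{KL}(\mathbb E\hat\nu_j\|p)$. Rounding changes $\rho$ by at most $K\Delta/n$, and data processing gives $\inf J_q\ge F_p^*-K\Delta/n$. By (1) and (2),
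$$\mathrm{Reg}(A_j)\le\mathrm{Gap}(\hat\nu_j)+2K\Delta/n+m\tau\Delta+\zeta.\tag{3}$$
Taking $\tau=0$, $n=O(1/\varepsilon)$ and $N=O(\varepsilon^{-3})$ gives regret at most $\Gamma+\varepsilon$.

**Lower bound.** Fix $(Z,C)$. Use the support of $C$ as the levels, and let $\bar y=\mathrm{law}(C)$ and $\hat\nu=\mathrm{law}(C\mid Z)$. Apply Lemma 2 with $\theta\in(0,1)$ so small that
$$\frac{2K\Delta/\alpha+\log2}{\log(1/\theta)}<\min_i\bar y_i .$$
Let $y(p)$ be the output cost law of a given sampler on $\mu^p$. We may assume that its regret is always at most $K\Delta$, since otherwise it already exceeds $\Gamma$.

As $F^*_{\tilde p}\le\rho(\tilde p)$, this assumption gives $\alpha\,\mathrm{KL}(y(p)\|\tilde p)\le2K\Delta$. If $p_i=0$, then $\tilde p_i\le\theta$, and data processing gives $\mathrm{KL}(y(p)\|\tilde p)\ge y_i(p)\log(1/\theta)-\log2$. Hence $y_i(p)<\bar y_i$ whenever $p_i=0$.

Map $p$ to the set of laws supported on $\arg\max_i(\bar y_i-y_i(p))$. By Lemma 2 and Kakutani's theorem, this correspondence has a fixed point $p$. If $y(p)\ne\bar y$, the maximum is positive, so $y_i(p)<\bar y_i$ also holds whenever $p_i>0$. This is impossible, since both vectors sum to one.

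Thus $y(p)=\bar y$. By (1), the regret is at least $F_{\tilde p}(\bar y)-F^*_{\tilde p}\ge\mathrm{Gap}(\hat\nu)$. Taking the supremum over $(Z,C)$ finishes the proof. ∎

## C Proof of Proposition 1

Let $S=S_{\hat\nu}$ and $I=H(\mathbb E\hat\nu)-\mathbb EH(\hat\nu)$. Data processing for mutual information gives
$$I\ge H(\mathbb ES(v))-\mathbb EH(S(v))\qquad\text{for every }v.\tag{4}$$
Therefore
$$\mathrm{Gap}(\hat\nu)\le\frac1\Delta\int_0^\Delta\big[\varphi(\mathbb ES(v))-\mathbb E\varphi(S(v))\big]dv\le\max(\varphi-\varphi^{**}).$$
Conversely, on the levels $\{0,\Delta\}$ we have $\Phi=\varphi$, and each value of $\varphi^{**}$ is attained by a mixture of two points. This proves the formula for $\Gamma$.

The temperature criterion follows from $\varphi''(s)=\Delta g''(s)+\alpha/(s(1-s))$. For mean-CVaR, apply Lemma 3(1), noting that a linear term does not change $\varphi-\varphi^{**}$. ∎

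## D Proof of Theorem 2

We prove both parts in the generality needed for Theorems 3 and 4.

### D.1 Lower Bound

**Lemma 4.** *Let $\rho$ be spectral, and let $g'$ have a jump of size $L_0>0$ at $b\in(0,1)$. Assign each $j\le m$ a prompt and a length $\ell_j\ge0$, so that the lengths assigned to each prompt sum to less than $\Delta$. Then there is a cost such that, for any stateless samplers $A_1,\dots,A_m$, some choice of models gives every $A_j$ regret at least $r_b(L_0\ell_j)$ on its assigned prompt.*

*Proof.* We first treat one prompt. Choose $\ell'_j>\ell_j$ with $\sum_j\ell_j'<\Delta$, and set $h_j=r_b(L_0\ell'_j)$. Take the levels $v_i=i\Delta/n$, with $n$ so large that
$$\frac n\Delta\sum_j\ell'_j+m<n+1 .$$
Apply Lemma 2 with $\theta$ so small that $h_j-2C_K\theta\ge r_b(L_0\ell_j)$ for all $j$. Let $y^j(p)$ be the output cost law of $A_j$ on $\mu^p$.

**Step 1: The threshold objective.** Write $g(s)=g_0(s)+L_0\min(s,b)$. Then $g_0$ is concave and nondecreasing, so $\rho_0(\nu)=\int_0^\Delta g_0(S_\nu)\,dv$ is concave. For $\eta\in[0,\Delta]$, define, following [16],
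$$\rho^\eta(\nu)=\rho_0(\nu)+L_0\Big(b\eta+\int_\eta^\Delta S_\nu(v)\,dv\Big),\qquad G_p(\eta)=\min_\nu\big\{\rho^\eta(\nu)+\alpha\,\mathrm{KL}(\nu\|p)\big\}.$$
Since $S_\nu$ is nonincreasing, $\rho=\min_\eta\rho^\eta$. The set $Q(\nu)$ of minimizing thresholds is a nonempty interval, and $Q$ has closed graph.

Each $\rho^\eta$ is $K$-Lipschitz, so $G_p(\eta)$ is $C_K$-Lipschitz in $p$ by Lemma 1. We have $F_{\tilde p}(y)\ge G_{\tilde p}(a)$ for $a\in Q(y)$, and $F^*_{\tilde p}\le G_{\tilde p}(\eta)$ for every $\eta$. Hence
$$\mathrm{Reg}(A_j)\ge G_p(a_j)-G_p(\eta)-2C_K\theta\qquad\text{for all }a_j\in Q(y^j(p)),\ \eta\in[0,\Delta].\tag{5}$$

**Step 2: A fixed point.** For $a\in[0,\Delta]^m$, define the barrier
$$B_a(\eta)=\max_j\big\{h_j-\Lambda(L_0(\eta-a_j))\big\}.$$
Then $B_a(a_j)\ge h_j$. By Lemma 3(2), the $j$th term is positive on an interval of length $\ell'_j$, which contains at most $n\ell_j'/\Delta+1$ levels. By the choice of $n$, some level $v_*$ satisfies $B_a(v_*)\le0$.

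On $\Sigma\times[0,\Delta]^m$, consider the correspondence
$$(p,a)\mapsto\Big\{p':\ \mathrm{supp}\,p'\subseteq\arg\max_{v_i}(G_p-B_a)(v_i)\Big\}\times\prod_jQ(y^j(p)).$$
It has closed graph and nonempty convex values, so it has a fixed point $(p,a)$. Let $D=\max_i(G_p-B_a)(v_i)$. Then $G_p\le B_a+D$ at every level, with equality on the support of $p$.

**Step 3: Comparison off the support.** We claim that $G_p\ge B_a+D$ on all of $[0,\Delta]$. Put $z=e^{L_0\eta/\alpha}$ and $z_i=e^{L_0v_i/\alpha}$.

Being concave and continuous on $\Sigma$, $\rho_0$ is the infimum of a family of linear functions $\nu\mapsto\langle\psi,\nu\rangle$. Exchanging infima and applying the Gibbs variational formula gives
$$u(z):=z^be^{-G_p(\eta)/\alpha}=\sup_\psi\sum_ip_ie^{-\psi_i/\alpha}\min(1,z/z_i).$$
The definition of $\Lambda$ gives
$$\bar u(z):=z^be^{-(B_a(\eta)+D)/\alpha}=\min_j\ e^{(L_0ba_j-h_j-D)/\alpha}\big(1-b+bz\,e^{-L_0a_j/\alpha}\big).$$
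The last expression is positive, increasing and concave on $[0,\infty)$.

The functions $u$ and $\bar u$ agree at each $z_i$ with $p_i>0$. Between consecutive such points, $u$ is convex. To the left of the first, $u$ is linear through the origin. To the right of the last, it is constant. In each region $u\le\bar u$, which proves the claim.

**Step 4: Conclusion.** We now have $G_p(a_j)\ge h_j+D$ and $G_p(v_*)\le D$. By (5),
$$\mathrm{Reg}(A_j)\ge h_j-2C_K\theta\ge r_b(L_0\ell_j).$$

For several prompts, choose the $\ell_j'$ prompt by prompt and use a common $n$ and $\theta$. Give each prompt its own parameter $p^k$ and its own barrier, formed from the indices assigned to it. Unused prompts receive a fixed model. Each $y^j$ is jointly continuous in the parameters by Lemma 2. Kakutani's theorem therefore applies on the product space, and Steps 3 and 4 apply to each prompt. ∎

Part (a) is the one-prompt case with $b=1-\beta$ and $L_0=\lambda/(1-\beta)$.

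### D.2 Upper Bound

Let $\bar r(x)$ be the supremum of $r_b(x)$ over $b\in(0,1)\cap\mathrm{supp}\,\gamma$, with $\bar r=0$ if $\gamma=0$.

**Lemma 5.** *Let $\rho$ be spectral and $\tau>0$. For every rounded cost law $p$, there are $x_1,\dots,x_m\ge0$ with $\sum_jx_j=L\Delta$ such that*
$$\mathrm{Gap}(\hat\nu_j)\le\bar r(x_j)+L\sqrt{2m\Delta\zeta/\tau}\qquad\text{for all }j .$$

*Proof.* **Step 1: Ordering.** For $\nu,\nu'\ll p$, let $\nu^\wedge$ and $\nu^\vee$ have survival functions $\min(S_\nu,S_{\nu'})$ and $\max(S_\nu,S_{\nu'})$. For each $i$, the masses $\nu_i^\wedge$ and $\nu_i^\vee$ lie between $\nu_i$ and $\nu_i'$ and have the same sum as they do. By convexity, replacing $(\nu,\nu')$ by $(\nu^\wedge,\nu^\vee)$ does not increase the sum of the KL terms. It leaves the sum of the risks unchanged. Thus, for $j<j'$,
$$F^j_p(\nu^\wedge)+F_p^{j'}(\nu^\vee)\le F_p^j(\nu)+F_p^{j'}(\nu')-(j'-j)\tau\int_0^\Delta(S_\nu-S_{\nu'})^+dv .$$
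Take $\hat\nu_1,\dots,\hat\nu_m$ from independent batches, and write $S_j=S_{\hat\nu_j}$. By (2),
$$\mathbb E\int_0^\Delta(S_j-S_{j'})^+dv\le2\zeta/\tau\qquad(j<j').\tag{6}$$

**Step 2: Local gaps.** Define
$$e_j(v,b)=\min(\mathbb ES_j(v),b)-\mathbb E\min(S_j(v),b)=\min\big\{\mathbb E(S_j(v)-b)^+,\ \mathbb E(b-S_j(v))^+\big\}.$$
Let $\omega=\mathrm{Leb}\otimes\gamma$ on $[0,\Delta]\times(0,1)$, which has mass $L\Delta$. Let $I_j=H(\mathbb E\hat\nu_j)-\mathbb EH(\hat\nu_j)\ge0$. Since $g(s)=g'(1-)s+\int\min(s,b)\,\gamma(db)$,
$$\mathrm{Gap}(\hat\nu_j)=\int e_j\,d\omega-\alpha I_j .$$
By (4) and Lemma 3(1),
$$x\,e_j(v,b)-\alpha I_j\le r_b(x)\qquad\text{for all }x\ge0\text{ and all }(v,b).\tag{7}$$

**Step 3: Near-disjointness.** For $s,s'\in[0,1]$ we have $(s-s')^+\ge(s-b)^+(b-s')^+$. Independence and (6) therefore give $\int e_je_{j'}\,d\omega\le2L\zeta/\tau$ for $j\ne j'$.

Partition the domain into measurable sets $D_1,\dots,D_m$ such that $e_j=\max_{j'}e_{j'}$ on $D_j$, and put $x_j=\omega(D_j)$. Outside $D_j$ we have $e_j^2\le\sum_{j'\ne j}e_je_{j'}$. By Cauchy–Schwarz,
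$$\int_{D_j^c}e_j\,d\omega\le L\sqrt{2m\Delta\zeta/\tau}.$$
Averaging (7) over $D_j$ with $x=x_j$ gives $\int_{D_j}e_j\,d\omega-\alpha I_j\le\bar r(x_j)$. This also holds trivially when $x_j=0$. Adding the two bounds proves the lemma. ∎

For part (b), set $\ell_j=x_j/L$, so that $\bar r(x_j)=R(\ell_j)$. Take $n=\lceil8K\Delta/\varepsilon\rceil$ and $\tau=\varepsilon/(4m\Delta)$. Take $\zeta$ to be a small enough multiple of $\varepsilon^3/m^2$, which requires $N=O(m^4\varepsilon^{-7})$. Each of the four error terms in (3) and Lemma 5 is then at most $\varepsilon/4$. ∎

## E Proof of Theorem 3

Let $m'=\lceil m/P\rceil$.

**Calibrated states: lower bound.** Assign each state $j$ a prompt $k(j)$, with at most $m'$ states per prompt. Apply Lemma 4 to the samplers $A_{j,k(j)}$, with all lengths equal to some $\ell<\Delta/m'$. On the resulting models, every state has regret at least $R(\ell)$ on some prompt, whatever the calibrator does. Now let $\ell\uparrow\Delta/m'$.

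**Calibrated states: upper bound.** Let $A_{j,k}$ be Algorithm 1 with state $j$, run on prompt $k$. Write $\mathrm{Gap}_j(p)$ for $\mathrm{Gap}(\hat\nu_j)$ when the rounded cost law is $p$. The variable $\hat\nu_j$ takes finitely many fixed values, with probabilities that are polynomials in $p$. So $\mathrm{Gap}_j$ is a known, bounded, uniformly continuous function on $\Sigma$.

The calibrator forms an empirical estimate $\check p^k$ of each $p^k$ and stores a minimizer $\hat\jmath$ of $\max_k\mathrm{Gap}_j(\check p^k)$. With a large enough sample size, independent of the models,
$$\mathbb E\max_k\mathrm{Gap}_{\hat\jmath}(p^k)\le\min_j\max_k\mathrm{Gap}_j(p^k)+\varepsilon.\tag{8}$$

For each prompt, at most $m'-1$ indices in Lemma 5 have $x_j>L\Delta/m'$. Since $P(m'-1)<m$, some index satisfies $x_j\le L\Delta/m'$ for all prompts. Combine (3), (8) and Lemma 5, and let the error terms tend to zero. For every spectral $\rho$, we obtain
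$$\mathcal R_{m,P}\le\bar r(L\Delta/m').\tag{9}$$
For mean-CVaR, the right side is $R(\Delta/m')$.

**Seeds.** Some value of the seed has probability at least $1/m$. Applying Theorem 1 to its sampler gives $\mathcal R_m^{\rm seed}\ge R(\Delta)/m$, since regret is nonnegative. Conversely, use a uniform seed with the samplers of Theorem 2(b). Convexity gives $R(\ell_j)\le(\ell_j/\Delta)R(\Delta)$, so the expected regret is at most $R(\Delta)/m+\varepsilon$. ∎

## F Proof of Theorem 4

Part (a) follows from (9) and Lemma 3(3). Part (b) follows from Lemma 4 with equal lengths increasing to $\Delta/m$, together with Lemma 3(3). Part (c) rests on the following lemma.

**Lemma 6 (Boundedly many optimizers).** *If $g$ is analytic on a neighborhood of $[0,1]$, there is $m_0=m_0(g,\Delta/\alpha)$ with the following property. For every $n$ and every $p$ on the levels $i\Delta/n$, the function $F_p$ has at most $m_0$ minimizers.*

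*Proof.* **Step 1: A scalar parameter.** Put $f(y)=(\Delta/\alpha)g'(1-y)$. By Lemma 1, a minimizer $\nu$ has the same support as $p$. Its Lagrange conditions show that the partial sums $Y_i=\nu_0+\dots+\nu_i$ satisfy
$$Y_i=z\sum_{k\le i}p_k\exp\Big(-\frac1n\sum_{r<k}f(Y_r)\Big)\tag{10}$$
for some $z$. Since $0\le g'\le K$, we have $z\in[1,W]$. Read recursively, (10) defines functions $Y_i(z)$. Distinct minimizers thus correspond to distinct zeros of $Y_n(z)-1$.

**Step 2: Uniform analyticity.** Choose $\delta\in(0,1)$ and $M$ such that $f$ is holomorphic, with $|f|,|f'|\le M$, on the convex set $\Omega=\{y\in\mathbb C:\mathrm{dist}(y,[0,1])<2\delta\}$. Call $z_0\in[0,W]$ *admissible* if all $Y_i(z_0)$ are defined and lie in $[0,1+\delta]$.

For admissible $z_0$ and complex $z$, provided $Y_r(z)\in\Omega$ for all $r<i$,
$$|Y_i(z)-Y_i(z_0)|\le e^M|z-z_0|+\frac{WMe^M}n\sum_{r<i}|Y_r(z)-Y_r(z_0)| .$$
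The discrete Gronwall inequality bounds the left side by $A|z-z_0|$, where $A=\exp(M+WMe^M)$. By induction on $i$, every $Y_i$ is holomorphic and $\Omega$-valued on the open disc of radius $\varrho=\delta/A$ about $z_0$. This radius does not depend on $n$ or $p$.

**Step 3: Counting zeros.** Let $z_*$ correspond to a minimizer, and decrease $z$ from $z_*$ along the real axis. For $z\ge0$ we have $0\le Y_0\le\dots\le Y_n$. By Step 2, $z$ therefore stays admissible as long as $|Y_n(z)-1|\le\delta$. Since $Y_n(0)=0$, we reach a point $z_1$ such that $|Y_n(z_1)-1|=\delta$ and all of $[z_1,z_*]$ is admissible.

So $Y_n-1$ is holomorphic and bounded by $3$ on the $\varrho$-neighborhood of a segment in $[0,W]$, and has modulus $\delta$ at an endpoint. Any such function has at most $N_0(\varrho,W,\delta)$ zeros within distance $\varrho/2$ of the segment. Otherwise, take a sequence of such functions whose zero counts tend to infinity. By Montel's theorem, along a subsequence the segments converge and the functions converge locally uniformly on the $\varrho$-neighborhood of the limiting segment. The limit is not identically zero, so Hurwitz's theorem bounds the zero counts, a contradiction.

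Each interval of length $\varrho/2$ thus contains at most $N_0$ parameters of minimizers. We may take $m_0=N_0\lceil2W/\varrho\rceil$. ∎

*Proof of part (c).* Take $m=m_0$ and fix $n$. We claim that
$$\max_p\min_j\mathrm{Gap}_j(p)\to0\qquad\text{as }\tau\to0\text{ and }\zeta/\tau\to0 .$$
Given the claim, (3) and (8) show that $\mathcal R_m\le2K\Delta/n$ for every $n$, so $\mathcal R_m=0$.

Suppose the claim fails. Then there is a sequence of parameters and cost laws along which all $m$ gaps stay above a positive constant. Pass to a subsequence along which the cost laws converge to some $p$ and the law of each $\hat\nu_j$ converges weakly to a law $\Pi_j$ on $\Sigma$.

The map $(p,\nu)\mapsto F_p(\nu)$ is lower semicontinuous and bounded below, and $F_p^*$ is continuous. By (2), each $\Pi_j$ is therefore supported on the minimizers of $F_p$. By (6), for $j<j'$, every atom of $\Pi_j$ is stochastically dominated by every atom of $\Pi_{j'}$. Consequently $\Pi_{j'}$ shares at most one atom with $\Pi_1,\dots,\Pi_{j'-1}$, since a shared atom must be its least one.

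If every $\Pi_j$ had at least two atoms, $F_p$ would have at least $m+1$ minimizers, contradicting Lemma 6. So some $\Pi_j$ is a point mass. Since $\Phi$ is continuous, the corresponding gap tends to zero, a contradiction. ∎

## G Proofs of Auxiliary Lemmas

### G.1 Proof of Lemma 1

(1) Let $\nu$ be a minimizer, and suppose $\nu_i>0$ and $p_{i'}>0$. Moving mass $h$ from $i$ to $i'$ raises $\rho$ by at most $K\Delta h$. If $\nu_{i'}=0$, the divergence changes by $h\log h+O(h)$, which contradicts optimality for small $h$. So $w=\nu/p$ is positive on the support of $p$, and letting $h\to0$ gives $\alpha\log(w_i/w_{i'})\le K\Delta$. Since $\sum_iw_ip_i=1$, we have $\min w\le1\le\max w$. Set $w_i=1$ off the support.

(2) Let $\delta=\|p-p'\|_1$, $z=\sum_iw_ip_i'$ and $\nu'_i=w_ip'_i/z$. Then $\|\nu'-\nu\|_1\le2W\delta$ and $-\log z\le(1-z)/z\le W\delta$. Moreover,
$$F_{p'}(\nu')-F_p(\nu)=[\rho(\nu')-\rho(\nu)]+\alpha\sum_i(\nu_i'-\nu_i)\log w_i-\alpha\log z .$$
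Each of the first two terms is at most $K\Delta W\delta$. Hence $F^*_{p'}\le F^*_p+C_K\delta$, and the claim follows by symmetry.

(3) Let $\delta=\|\hat p-p\|_1$ and $\chi^2=\sum_i(\hat p_i-p_i)^2/p_i$, with sums over the support of $p$. Then $\mathbb E\chi^2\le n/N$ and $\mathbb E\delta\le\sqrt{n/N}$. Using $\hat\nu_i\le W\hat p_i$ and $\log x\le(x-1)^+$,
$$F_p(\hat\nu)=F^*_{\hat p}+\alpha\sum_i\hat\nu_i\log\frac{\hat p_i}{p_i}\le F_p^*+C_K\delta+\alpha W(\chi^2+\delta).$$
Take expectations and use $\alpha W\le C_K$. ∎

### G.2 Proof of Lemma 2

Set $f_t=0$ for $t\ge2$, so that $x_1$ has a fixed Gaussian law. Let $U(x)$ be the distribution function of its first coordinate, evaluated at the first coordinate $x^{(1)}$ of $x$. Then $U(x_1)$ is uniform on $[0,1]$. For a large constant $A$, let $f_1(x)$ have first coordinate
$$A\sum_{i=1}^n\mathrm{clip}_{[0,1]}\big(A(U(x)-p_0-\dots-p_{i-1})\big)$$
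and all other coordinates zero. Let $c(x)=v_i$, where $i\in\{0,\dots,n\}$ is nearest to $x^{(1)}/A$.

(1) Outside an event of probability at most $n/A$, the sum equals $\#\{1\le i\le n:U(x_1)>p_0+\dots+p_{i-1}\}$, which has law $p$. The final noise changes the nearest integer with probability at most $\mathbb P(|\mathcal N(0,\sigma_1^2)|\ge A/2)$. Both errors vanish as $A\to\infty$, uniformly in $p$. Full support follows from $\sigma_1>0$.

(2) For fixed $(t,x)$, the kernel $\mu^p_t(\cdot\mid x)$ is continuous in $p$ in total variation. Run the sampler at a fixed parameter tuple and at a nearby one, using the same internal randomness and maximally coupling each answer.

For any $M$, the runs differ only if the first makes more than $M$ queries or one of its first $M$ couplings fails. The probability of a failure is at most the expected sum of the total variation distances at its first $M$ queries. This tends to zero as the tuples approach each other, by dominated convergence. The probability of more than $M$ queries tends to zero as $M\to\infty$, by almost sure halting.

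(3) Data processing gives $J_q(\pi)\ge F_{\tilde p}(y)$. Conversely, the law $\sum_i\nu_i\,q(\cdot\mid c=v_i)$ has objective value $F_{\tilde p}(\nu)$, so $\inf J_q\le F^*_{\tilde p}$. ∎

### G.3 Proof of Lemma 3

The case $x=0$ is immediate. For $x>0$, put
$$s_-=\frac{e^{bx/\alpha}-1}{e^{x/\alpha}-1},\qquad s_+=s_-e^{(1-b)x/\alpha}.$$
Then $1-s_+=(1-s_-)e^{-bx/\alpha}$, and so
$$\alpha\,\mathrm{kl}(s\|s_+)=\alpha\,\mathrm{kl}(s\|s_-)+x(b-s).$$
In particular $\mathrm{kl}(b\|s_+)=\mathrm{kl}(b\|s_-)$, which forces $s_-<b<s_+$.

(1) Up to an affine function, $\varphi(s)$ equals $\alpha\min\{\mathrm{kl}(s\|s_-),\mathrm{kl}(s\|s_+)\}$. The convex envelope of this minimum is zero on $[s_-,s_+]$ and agrees with it elsewhere. The largest difference occurs at $s=b$ and equals $r_b(x)$.

(2) With $s(y)=be^{y/\alpha}/(1-b+be^{y/\alpha})$, we have $\Lambda(y)=\alpha\,\mathrm{kl}(b\|s(y))$. The log-odds of $s_+$ and $s_-$ differ by $x/\alpha$. So the strictly convex function $\Lambda$ takes the value $r_b(x)$ at two points at distance $x$.

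(3) The length of $\{\Lambda<r\}$ is a continuous, strictly increasing and concave function of $r\ge0$. By (2), $r_b$ is its inverse. The upper bound and the asymptotic formula follow from
$$\Lambda(0)=\Lambda'(0)=0,\qquad \Lambda''\le\frac1{4\alpha},\qquad \Lambda''(0)=\frac{b(1-b)}\alpha .$$
The lower bound follows from $s_-\le e^{-(1-b)x/\alpha}$ and $\mathrm{kl}(b\|s_-)\ge b\log(1/s_-)-\log2$. ∎
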